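# On the Price of Asymptotic Optimality of Hyperparameter Estimators for Kernel-based Regularization Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In kernel-based FIR model estimation, Stein's unbiased risk estimator (SURE) is called asymptotically optimal because its hyperparameter estimate tends to the best fixed value. The empirical Bayes (EB) estimator lacks this property. We establish two limits of this optimality, for Gaussian noise, fixed FIR order $n$, a compact hyperparameter set and $N\to\infty$ data.

First, take the tuned-correlated (TC) kernel, any input with a continuous positive spectrum, and any sufficiently large $n$. There is a system near which *every* asymptotically optimal estimator has a worst-case mean square error (MSE) exceeding that of least squares by an unbounded multiple of $N^{-2}$. This is the order of the whole benefit of regularization, and EB stays within it. We find the sharp trade-off between hyperparameter accuracy and this excess. If the input Gram matrix converges faster than $N^{-1/2}$, the excess of SURE has exact order $N^{-3/2}$.

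Second, for the TC kernel, a white input with such a Gram matrix, and interior optimal hyperparameters, the slowest convergence rate of SURE is $N^{-\Theta(1/\sqrt n)}$, while EB converges at rate $N^{-1/2}$. So the known rate $N^{-1/2}$ for SURE does not follow from isolation of the optimum.

## 1 Introduction

A kernel-based regularization method estimates an impulse response in two steps. It chooses a hyperparameter from the data, and then it solves a regularized least squares problem. Mu, Chen and Ljung (2017) developed an asymptotic theory for the first step. A fixed hyperparameter $\eta$ changes the MSE of least squares (LS) by $N^{-2}W(\eta,\theta_0)+o(N^{-2})$, with an explicit function $W$. They showed that SURE converges to the minimizers of $W$, whereas EB in general does not. For isolated minimizers they also stated the rate $N^{-1/2}$ for SURE, up to the convergence rate of the input Gram matrix.

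Later work has extended these results. Mu, Chen and Ljung (2021) proved the same optimality for generalized cross-validation. Ju et al. (2020, 2023) derived normal limit laws for SURE and EB, with covariances involving an inverse Hessian. Ju, Wahlberg and Hjalmarsson (2025) showed that estimating $\eta$ adds a further term of order $N^{-2}$ to the MSE, so that the tuned estimator can be worse than LS. Their expansion is pointwise, and requires the hyperparameter estimator to have a convergent derivative with respect to the LS estimate. These results describe particular estimators at regular systems. We ask what holds for all estimators and all systems:

1) Can an asymptotically optimal estimator keep its MSE within $O(N^{-2})$ of that of LS, locally uniformly in the system?
2) If not, how much MSE must be paid for a given accuracy of the hyperparameter?
3) How slowly can SURE converge?

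We show that the answer to the first question is no near a *switching point*, where the best hyperparameter jumps. There, keeping the expected value of $W$ within $\varepsilon$ of its minimum costs an excess MSE of $J/(8\varepsilon N^2)$ as $\varepsilon\to0$. The constant $J$ is explicit and the factor $1/8$ is sharp. Switching points exist for the TC kernel under every continuous positive input spectrum, once $n$ is large. For the third question we show that, for the TC kernel and a white input, the largest possible order of flatness of $W$ at an interior minimum is $\Theta(\sqrt n)$. Neither effect needs an ill-conditioned input, and EB is free of both.

Several ingredients have precedents. Jumps of an estimator contribute to its degrees of freedom (Tibshirani, 2015; Mikkelsen and Hansen, 2018), and this matters for SURE tuning (Tibshirani and Rosset, 2019). Conflicts between consistent model selection and uniform risk were proved by Yang (2005) and Leeb and Pötscher (2008). Flat minima are known to slow down extremum estimators (e.g., Eltzner and Huckemann, 2019). The threshold $\sqrt n$ appears in positive quadrature on equidistant nodes (Wilson, 1970) and for multiple zeros of polynomials with bounded coefficients (Borwein, Erdélyi and Kós, 1999), and Appendix B adapts ideas from both subjects.

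Sections 2 and 3 set up the problem. Section 4 answers the first two questions and Section 5 the third. Section 6 gives two small examples and Section 7 concludes. Proofs are in Appendix A and technical lemmas in Appendix B.

## 2 Regularized FIR Model Estimation and Its Excess MSE

Consider the FIR model $Y=\Phi\theta+V$, with $Y\in\mathbb R^N$ and impulse response $\theta=[g_1,\dots,g_n]^\top$. The following is assumed throughout.

**Assumption 1.** The noise is $V\sim\mathcal N(0,\sigma^2I_N)$ with $\sigma^2$ known. The matrix $\Phi$ is deterministic and $\Sigma_N=\Phi^\top\Phi/N\to\Sigma\succ0$. The set $\Omega\subset\mathbb R^p$ is compact, and the kernel matrix $P(\eta)$ is smooth and positive definite on a neighborhood of $\Omega$.

Put $\Psi_N=\sigma^2\Sigma_N^{-1}$ and $\Psi=\sigma^2\Sigma^{-1}$. The LS estimate is $X\sim\mathcal N(\theta,\Psi_N/N)$, and the regularized estimate is
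$$\widehat\theta^{\rm R}(\eta)=X-N^{-1}\Psi_NS(\eta)^{-1}X,\qquad S(\eta)=P(\eta)+\Psi_N/N .$$

We treat two types of MSE together.

- **Case g** (impulse response): ${\rm MSE}(\widehat\theta)=E\|\widehat\theta-\theta\|^2$. Set $M_N=\sigma^4\Sigma_N^{-2}$.
- **Case y** (output prediction, per sample): ${\rm MSE}(\widehat\theta)=E\|\Phi(\widehat\theta-\theta)\|^2/N$. Set $M_N=\sigma^4\Sigma_N^{-1}$.

Let $M=\lim M_N$. A *hyperparameter estimator* is any sequence of measurable functions $\widehat\eta=\widehat\eta_N(Y)$ with values in $\Omega$. Its scaled excess MSE is
$$\mathcal E_N(\theta)=N^2\big[{\rm MSE}(\widehat\theta^{\rm R}(\widehat\eta))-{\rm MSE}(X)\big].$$
The next statement is a form of Stein's identity that needs no regularity of $\widehat\eta$.

**Proposition 1.** With $b=S(\widehat\eta)^{-1}X$,
$$\begin{aligned}\mathcal E_N(\theta)&=E_\theta[b^\top M_Nb]-2NE_\theta[(X-\theta)^\top\Psi_N^{-1}M_Nb]\\&=E_\theta[b^\top M_Nb]-2\,{\rm div}_\theta\,E_\theta[M_Nb].\end{aligned}\tag{1}$$
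In particular, $\mathcal E_N=O(\sqrt N)$ uniformly on bounded sets, for every hyperparameter estimator.

## 3 Hyperparameter Estimators and the TC Kernel

### 3.1 Hyperparameter Estimation

For a fixed $\eta$, $\mathcal E_N(\theta)$ converges to
$$W(\eta,\theta)=\theta^\top P^{-1}MP^{-1}\theta-2{\rm Tr}(MP^{-1}).$$
This is the function $W_g$ or $W_y$ of Mu et al. (2017). Define the *regret* of an estimator by
$$r_N(\theta)=E_\theta W(\widehat\eta,\theta)-\min_{\eta\in\Omega}W(\eta,\theta).$$
The estimator is *asymptotically optimal at $\theta$* if its distance to the set of minimizers of $W(\cdot,\theta)$ tends to zero in probability. By compactness, this is equivalent to $r_N(\theta)\to0$.

Up to increasing affine transformations, the SURE estimator $\widehat\eta_{\rm S}$ for the case at hand and the EB estimator $\widehat\eta_{\rm EB}$ minimize, respectively,
$$\mathcal F_{\rm S}=X^\top S^{-1}M_NS^{-1}X-2{\rm Tr}(M_NS^{-1}),\qquad \mathcal F_{\rm EB}=X^\top S^{-1}X+\log\det S .$$
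The limits of these criteria are $W$ and $W_{\rm B}(\eta,\theta)=\theta^\top P^{-1}\theta+\log\det P$.

### 3.2 Parameterization of the Kernel Matrix

Suppose that $P(\eta)=cK(\alpha)$ with $\eta=(c,\alpha)\in(0,\infty)\times(0,1)$. Write $P^{-1}=\beta R_\alpha$, where $R_\alpha$ is a convenient positive multiple of $K(\alpha)^{-1}$. For $\theta\ne0$, $W$ is a strictly convex quadratic in $\beta$, and
$$\min_{c>0}W=-\frac1{q(\alpha,\theta)},\qquad q(\alpha,\theta)=\frac{\theta^\top R_\alpha MR_\alpha\theta}{({\rm Tr}\,MR_\alpha)^2}.\tag{2}$$
An interior minimizer $(c^*,\alpha^*)$ has *order* $2k$ if $q(\cdot,\theta)-q(\alpha^*,\theta)$ has a zero of multiplicity $2k$ at $\alpha^*$. The Hessian of $W$ there is positive definite exactly when $k=1$.

The TC kernel (Chen, Ohlsson and Ljung, 2012) is $P_{ij}=c\alpha^{\max(i,j)}$. Let $d_0=e_n$ and $d_j=e_{n-j}-e_{n-j+1}$ for $1\le j<n$, and put $x_j=d_j^\top\theta$. Under the covariance $P$ the $x_j$ are uncorrelated, with variances $c\alpha^n$ for $j=0$ and $c\alpha^{n-j}(1-\alpha)$ otherwise. So we may take
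$$R_\alpha=\sum_{j=0}^{n-1}\lambda_jd_jd_j^\top,\qquad\lambda_0=1-\alpha,\quad\lambda_j=\alpha^j\ \ (j\ge1).\tag{3}$$
For this kernel, $\Omega$ is a compact rectangle in $(0,\infty)\times(0,1)$. "All large $\Omega$" means all such rectangles containing a certain fixed one.

The EB estimator will serve as a reference.

**Proposition 2.** Consider the TC kernel with $n\ge2$ and $\theta_0\ne0$. Suppose that $W_{\rm B}(\cdot,\theta_0)$ has a minimizer $\eta_{\rm B}^*$ in the interior of $\Omega$. Then it is unique, its Hessian is positive definite, and $\widehat\eta_{\rm EB}-\eta_{\rm B}^*=O_p(N^{-1/2})$. Moreover, EB has $\sup_U|\mathcal E_N|=O(1)$ on a neighborhood $U$ of $\theta_0$.

The hypothesis holds for all large $\Omega$ if $\theta_0$ is not a constant vector and its last entry is nonzero.

## 4 Limits of Hyperparameter Estimators: Mean Square Error

### 4.1 A Sharp Lower Bound for All Estimators

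**Definition 1.** Suppose that $W(\cdot,\theta_0)$ has exactly two minimizers $\eta_1,\eta_2$, both interior and with positive definite Hessians. Put $P_i=P(\eta_i)$, $a_i=P_i^{-1}\theta_0$, and
$$v=M(a_1-a_2),\qquad\gamma=2(P_1^{-1}Ma_1-P_2^{-1}Ma_2),\qquad J=\gamma^\top v .$$
We call $\theta_0$ a *switching point* if $J>0$.

The vector $\gamma$ is the gradient of $W(\eta_1,\cdot)-W(\eta_2,\cdot)$ at $\theta_0$. Hence a switching point lies on a hypersurface of switching points.

**Theorem 1.** Let $\theta_0$ be a switching point.

(a) If an estimator is asymptotically optimal at almost every point of a neighborhood $U$ of $\theta_0$, then $\sup_U\mathcal E_N\to\infty$.

(b) Let $0<\varepsilon_N\to0$. If an estimator has $\sup_Ur_N\le\varepsilon_N$ on a neighborhood $U$ of $\theta_0$, then
$$\liminf_{N\to\infty}\ \varepsilon_N\sup_U\mathcal E_N\ \ge\ J/8 .$$

(c) For every $\delta>0$ there is a neighborhood $U$ of $\theta_0$ with the following property. Whenever $\varepsilon_N\to0$ and $\sqrt N\varepsilon_N\to\infty$, some estimator has $\sup_Ur_N\le\varepsilon_N$ for large $N$ and
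$$\limsup_{N\to\infty}\ \varepsilon_N\sup_U\mathcal E_N\le J/8+\delta .$$

Part (a) covers SURE, generalized cross-validation in case y, and any modification of them that keeps asymptotic optimality. SURE itself reaches the worst order allowed by Proposition 1.

**Theorem 2.** Let $\theta_0$ be a switching point and assume $\sqrt N(\Sigma_N-\Sigma)\to0$. Then, at $\theta_0$,
$${\rm MSE}(\widehat\theta^{\rm R}(\widehat\eta_{\rm S}))-{\rm MSE}(X)=\left(J\sqrt{\frac{2}{\pi\,\gamma^\top\Psi\gamma}}+o(1)\right)N^{-3/2}.$$

### 4.2 TC Kernel with an Arbitrary Positive Input Spectrum

**Theorem 3.** Fix a continuous, strictly positive input spectrum, and let $\Sigma$ be its $n\times n$ Toeplitz covariance matrix. In each of the cases g and y, and for every sufficiently large $n$, the TC kernel has a switching point $\theta_0$ for all large $\Omega$. It can be chosen positive, nonincreasing and nonconstant.

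Combining Proposition 2 with Theorems 1–3 gives the following.

**Corollary 1.** In the setting of Theorem 3, let $U$ be a small neighborhood of $\theta_0$. Then EB has $\sup_U|\mathcal E_N|=O(1)$, while every estimator that is asymptotically optimal on $U$ has $\sup_U\mathcal E_N\to\infty$. If also $\sqrt N(\Sigma_N-\Sigma)\to0$, then at $\theta_0$ the MSE obtained with SURE exceeds those of both LS and EB by a term of exact order $N^{-3/2}$.

**Remark 1.** Theorem 1 concerns the worst case over a neighborhood. It does not contradict pointwise expansions at regular systems, such as those of Ju et al. (2025). It shows that, for an asymptotically optimal estimator, no bounded expansion of that kind holds uniformly near a switching point.

## 5 Limits of Hyperparameter Estimators: Convergence Rate

Let $\mu_N=N^{-1/2}+\|\Sigma_N-\Sigma\|$. The rate of SURE is governed by the order of the minimizer.

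**Proposition 3.** Let $P=cK(\alpha)$ and $\theta_0\ne0$. Suppose that the set $\eta^*$ of minimizers of $W(\cdot,\theta_0)$ consists of finitely many interior points, each of order at most $2k$.

(a) We have ${\rm dist}(\widehat\eta_{\rm S},\eta^*)=O_p(\mu_N^{1/(2k-1)})$.

(b) Suppose also that the minimizer is unique and of order $2k$, that $\nabla_\theta\partial_\alpha q(\alpha^*,\theta_0)\ne0$, and that $\sqrt N(\Sigma_N-\Sigma)\to0$. Then
$$\sqrt N(\widehat\alpha_{\rm S}-\alpha^*)^{2k-1}\xrightarrow{d}\mathcal N(0,\varsigma^2)\quad\text{for some }\varsigma>0.\tag{4}$$

The main issue is which orders can occur. There are $n$ free coefficients in $\theta_0$, so counting parameters suggests orders proportional to $n$. The true answer is smaller.

**Theorem 4.** Consider the TC kernel with $\Sigma=I_n$ and $n\ge5$. There are absolute constants $\kappa_1,\kappa_2>0$ such that the following hold.

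(a) If $\theta_0\ne0$ and all minimizers of $W(\cdot,\theta_0)$ are interior, then each has order at most $\kappa_2\sqrt n$. Hence
$${\rm dist}(\widehat\eta_{\rm S},\eta^*)=O_p\big(\mu_N^{1/(\kappa_2\sqrt n)}\big).$$

(b) For every integer $1\le k\le\kappa_1\sqrt n$ there is a $\theta_0$ such that, for all large $\Omega$, both $W$ and $W_{\rm B}$ have a unique minimizer, which is interior, and that of $W$ has order $2k$. If $\sqrt N(\Sigma_N-I_n)\to0$, then (4) holds. Thus SURE converges at the exact rate $N^{-1/(4k-2)}$, while $\widehat\eta_{\rm EB}-\eta^*_{\rm B}=O_p(N^{-1/2})$.

The condition on $\Sigma_N$ holds, for example, for a suitably scaled impulse train of period $n$, where $\Sigma_N=I_n+O(1/N)$.

**Remark 2.** In the situation of part (b), Theorem 2 of Mu et al. (2017) gives the rate $N^{-1/2}$ for both SUREs. Its proof infers a positive definite Hessian from the isolation of the minimizer. Theorem 4 shows that positive definiteness must be assumed separately, even for the TC kernel and a white input, and identifies the rate that survives without it. By Proposition 2, the inference is valid for EB with the TC kernel.

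## 6 Numerical Examples

The constants in Theorem 4 and the threshold on $n$ in Theorem 3 are not made explicit. For the diagonal kernel $P=c\,{\rm diag}(\alpha,\alpha^2,\alpha^3,\alpha^4)$, both effects can be checked by hand. Take $\sigma=1$, $\Sigma_N=I_4+O(1/N)$ and $\Omega$ large. Then
$$q=\frac{g_4^2+g_3^2\alpha^2+g_2^2\alpha^4+g_1^2\alpha^6}{(1+\alpha+\alpha^2+\alpha^3)^2}.$$

**A switching point.** For $(g_1^2,\dots,g_4^2)=(282,1,256,37)$,
$$q=30+\frac{(1-2\alpha)^2(1-3\alpha)^2(7+10\alpha+7\alpha^2)}{(1+\alpha+\alpha^2+\alpha^3)^2}.$$
There are two minimizers of order two, at $\alpha=1/3$ and $\alpha=1/2$. If $u_{ij}$ are the diagonal entries of $P_i^{-1}$, then $J=2\sum_jg_j^2(u_{1j}-u_{2j})^2(u_{1j}+u_{2j})>0$. So Theorems 1 and 2 apply.

**A flat minimum.** For $(g_1^2,\dots,g_4^2)=(1088,880,1996,329)$,
$$q=256+\frac{(1-2\alpha)^4(73+72\alpha+52\alpha^2)}{(1+\alpha+\alpha^2+\alpha^3)^2}.$$
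The unique minimizer has order four, and $\partial_{g_4}\partial_\alpha q\ne0$. So SURE converges at the exact rate $N^{-1/6}$.

## 7 Conclusions

We have examined how much asymptotic optimality of a hyperparameter estimator can guarantee. Under Assumption 1, the findings are as follows.

- Near a switching point, asymptotic optimality is incompatible with a uniform excess MSE of order $N^{-2}$. The sharp trade-off constant is $J/8$.
- The TC kernel has switching points for every continuous positive input spectrum and all large $n$. EB keeps an excess MSE of order $N^{-2}$ around the points constructed.
- For the TC kernel, $\Sigma_N=I_n+o(N^{-1/2})$ and interior optima, the slowest rate of SURE is $N^{-\Theta(1/\sqrt n)}$, while EB attains $N^{-1/2}$.

The systems involved are exceptional, so these are statements about guarantees rather than average performance. Analogues of Theorems 3 and 4 for the DC and stable spline kernels are not treated here.

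## Appendix A

The letter $C$ denotes a positive constant that may change from line to line. We write $s_\pm=\max(\pm s,0)$.

Both $\mathcal F_{\rm S}$ and $\mathcal F_{\rm EB}$ are smooth functions of $\eta$ and
$$\xi_N=(X-\theta_0,\ M_N-M,\ \Psi_N/N),$$
and they reduce to $W(\cdot,\theta_0)$ and $W_{\rm B}(\cdot,\theta_0)$ at $\xi_N=0$. We repeatedly use the following consequence of compactness and the implicit function theorem.

**(P)** A unique interior minimizer with positive definite Hessian remains unique under small smooth perturbations, and depends smoothly on the perturbation parameter.

### A.1 Proof of Proposition 1

Expanding the loss gives the first line of (1). The score of $Y$ is $N\Psi_N^{-1}(X-\theta)$, so differentiation under the integral sign gives the second. The last claim follows from the first line, because $\|b\|\le C\|X\|$. ∎

### A.2 Proof of Proposition 2

Let $m=(n-1)/2$ and $A(\alpha)=\sum_j\lambda_jx_j^2$. By (3),
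$$W_{\rm B}=\beta A-n\log\beta-\log(1-\alpha)-nm\log\alpha .$$
Its second derivative in $\beta$ is positive. Minimizing over $\beta$ leaves, up to a constant, $f=n\log A-\log(1-\alpha)-nm\log\alpha$. With $u=\alpha/(n(1-\alpha))$,
$$\frac{\alpha Af'}{n}=H-x_0^2\Big[m(1-\alpha)+\Big(1-\frac1n\Big)\alpha\Big],\qquad H=\sum_{j\ge1}x_j^2\alpha^j(j-m+u).\tag{5}$$
The bracket is positive and nonincreasing for $n\ge2$. So at a zero of (5) we have $H\ge0$, and some $x_j$ with $j\ge1$ is nonzero.

Let $\bar\jmath$ be the mean of $j\ge1$ under the weights $x_j^2\alpha^j$. At such a zero,
$$\alpha H'=\sum_{j\ge1}x_j^2\alpha^j\big[(j-\bar\jmath)^2+\alpha u'\big]+\bar\jmath H>0 .$$
Thus $f''>0$ at every stationary point. There is therefore at most one, and it is the global minimizer. If $x_0\ne0$ and some other $x_j\ne0$, then (5) is negative near $0$ and positive near $1$, so the minimizer exists.

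The rate follows from (P). Also by (P), for large $N$ and $X$ in a fixed ball around $\theta_0$, we have $b=b_N(X)$ with $b_N$ Lipschitz uniformly in $N$. Let $U$ be the concentric ball of half the radius, and let $\theta\in U$. In the cross term of (1) we may replace $b$ by $b-b_N(\theta)$. That term is then $O(NE\|X-\theta\|^2)=O(1)$, apart from an exponentially small contribution from $X$ outside the larger ball. ∎

### A.3 Proof of Theorem 1

Let $\Omega_2$ be a small closed ball around $\eta_2$, and let $\Omega_1=\Omega\setminus\Omega_2$. By (P), for $\theta$ near $\theta_0$, $W(\cdot,\theta)$ has a unique minimizer $\eta_i(\theta)$ on $\Omega_i$, smooth in $\theta$. Put
$$s(\theta)=W(\eta_1(\theta),\theta)-W(\eta_2(\theta),\theta).$$
Then $s(\theta_0)=0$ and $\nabla s(\theta_0)=\gamma$.

*Part (b).* We prove the conclusion under the weaker hypothesis
$$\big(r_N(\theta_0+\varepsilon_Nz)/\varepsilon_N-1\big)_+\to0\quad\text{in }L^1_{\rm loc}(dz).\tag{6}$$
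Suppose that $\varepsilon_N\sup_U\mathcal E_N\le B<\infty$ along a subsequence. For $\theta=\theta_0+\varepsilon_Nz$, put
$$w_N(z)=\Pr\nolimits_\theta(\widehat\eta\in\Omega_2),\qquad m_N(z)=E_\theta[M_Nb].$$
Along a further subsequence, $w_N$ converges weak-$*$ in $L^\infty$ to some $w$.

By the definition of $s$, we have $r_N(\theta)\ge(1-w_N)s(\theta)_++w_Ns(\theta)_-$. Dividing by $\varepsilon_N$ and using (6) gives $(1-w)(\gamma^\top z)_++w(\gamma^\top z)_-\le1$ almost everywhere. Hence, almost everywhere,
$$w\le1/4\ \text{ on }\{\gamma^\top z\le-4\},\qquad w\ge3/4\ \text{ on }\{\gamma^\top z\ge4\}.\tag{7}$$

Next, (6) implies $r_N(\theta)\to0$ in $L^1_{\rm loc}(dz)$. Also $W(\cdot,\theta)\to W(\cdot,\theta_0)$ uniformly for bounded $z$. So the probability that $\widehat\eta$ lies outside any fixed neighborhood of $\{\eta_1,\eta_2\}$ tends to zero in $L^1_{\rm loc}(dz)$. Since $X\to\theta_0$ in mean square,
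$$m_N-(Ma_1-w_Nv)\to0\quad\text{in }L^1_{\rm loc}(dz).$$

By (1), $\varepsilon_N\mathcal E_N(\theta)=O(\varepsilon_N)-2\,{\rm div}_zm_N$. Passing to the limit gives $2v^\top\nabla w\le B$ in the sense of distributions. Mollifying and integrating along $v$, we get, for each $h>0$,
$$w(z+hv)-w(z)\le Bh/2\quad\text{for almost every }z .$$
If $h>8/J$, the set where $\gamma^\top z<-4$ and $\gamma^\top(z+hv)>4$ has positive measure. Then (7) gives $Bh\ge1$. Letting $h\downarrow8/J$ proves $B\ge J/8$.

*Part (a).* We may take $U$ bounded. Dominated convergence gives $\bar r_N=\int_Ur_N\to0$. Set $\varepsilon_N=(\bar r_N+1/N)^{1/(n+2)}$. On any bounded set of $z$, for large $N$,
$$\int r_N(\theta_0+\varepsilon_Nz)\,\varepsilon_N^{-1}dz\le\bar r_N\varepsilon_N^{-n-1}\le\varepsilon_N .$$
So (6) holds, and $\sup_U\mathcal E_N\ge(J/8-o(1))/\varepsilon_N\to\infty$.

*Part (c).* Choose a closed ball $U'$ around $\theta_0$ on which the $\eta_i(x)$ are defined and
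$$\nabla s(x)^\top M\big[P(\eta_1(x))^{-1}-P(\eta_2(x))^{-1}\big]x\le J+8\delta .$$
Let $U$ be the concentric ball of half the radius. Extend $\eta_i$ and $s$ to $\mathbb R^n$ by composing them with the projection onto $U'$.

For $\varepsilon>0$, let $w(x)$ be $\frac12+s(x)/(16\varepsilon)$, truncated to $[0,1]$. Take $\widehat\eta=\eta_2(X)$ with conditional probability $w(X)$, and $\widehat\eta=\eta_1(X)$ otherwise. The randomization can be generated from $\|Y-\Phi X\|^2/\sigma^2$, which is $\chi^2_{N-n}$ and independent of $X$.

We have $(1-w)s_++ws_-\le\varepsilon$. Moreover, $W$ is Lipschitz in $\theta\in U'$, uniformly in $\eta$. Hence $\sup_Ur_N\le\varepsilon+C_0N^{-1/2}$, with $C_0$ independent of $\varepsilon$. Take $\varepsilon=\varepsilon_N-C_0N^{-1/2}\sim\varepsilon_N$.

The function
$$m(x)=E[M_Nb\mid X=x]=M_N\big[(1-w)S(\eta_1(x))^{-1}+wS(\eta_2(x))^{-1}\big]x$$
is locally Lipschitz, with gradient at most $C(1+\|x\|)/\varepsilon$. Almost everywhere on $U'$,
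$$-2\,{\rm div}\,m\le\frac{J+8\delta+o(1)}{8\varepsilon}+C .$$
Now ${\rm div}_\theta E_\theta m(X)=E_\theta\,{\rm div}\,m(X)$, and $\Pr_\theta(X\notin U')$ is exponentially small on $U$. The claim follows from (1). ∎

### A.4 Proof of Theorem 2

Let $Z_N=\sqrt N(X-\theta_0)$. By (P) and the assumption on $\Sigma_N$,
$$\sqrt N\big(\min_{\Omega_1}\mathcal F_{\rm S}-\min_{\Omega_2}\mathcal F_{\rm S}\big)=\gamma^\top Z_N+o_p(1).$$
Since $\gamma\neq0$, it follows that $M_Nb=Ma_1-v\,1\{\gamma^\top Z_N>0\}+o_p(1)$. The remainder also tends to zero in mean square, because $\|b\|\le C\|X\|$. With $Z\sim\mathcal N(0,\Psi)$, the first line of (1) gives
$$\mathcal E_N(\theta_0)/\sqrt N\to2v^\top\Psi^{-1}E[Z\,1\{\gamma^\top Z>0\}].$$
The last expectation equals $\Psi\gamma/\sqrt{2\pi\gamma^\top\Psi\gamma}$. ∎

### A.5 Proof of Theorem 3

It suffices to show that every sequence $n\to\infty$ has a subsequence along which the conclusion holds. In this proof, limits refer to $n\to\infty$ and constants do not depend on $n$.

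*Step 1: localization.* Let $\Gamma=(d_i^\top Md_j)_{i,j=0}^{n-1}$ and $\Xi={\rm diag}(j/n)$. Since $C^{-1}I\preceq M\preceq CI$, we have $\|\Gamma\|\le C$ and $\Gamma_{jj}\ge C^{-1}$. Moreover, in operator norm,
$$\|\Xi\Gamma-\Gamma\Xi\|\to0.\tag{8}$$
Indeed, this property holds for bounded matrices of fixed bandwidth. It holds for $\Sigma$, by uniform approximation of the spectrum by trigonometric polynomials. It is preserved by bounded products and bounded inverses. After reversing the coordinates, which leaves $\Sigma$ unchanged, $\Gamma=DMD^\top$ with $D$ bidiagonal. This proves (8).

*Step 2: a limit problem.* Pass to a subsequence along which $n^{-1}\sum_{j\ge1}\Gamma_{jj}\delta_{j/n}$ converges weakly. The limit has a density between $C^{-1}$ and $C$ on $[0,1]$. Let $\mathcal T(t)$ be its Laplace transform. Then $\mathcal T(t)^2=\int_0^1e^{-2tz}\,\omega(dz)$, where $\omega$ has a positive density on $(0,1)$.

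The functions $e^{-2z},ze^{-2z},e^{-4z},ze^{-4z}$ form a Chebyshev system. For such a system of four functions, a measure with positive density has the same four integrals as some measure with positive masses $\nu_0,\nu_1,\nu_2$ at points $0=z_0<z_1<z_2=1$. This is the upper principal representation (Karlin and Studden, 1966, Chapter II). Therefore
$$\sum_{l=0}^2\nu_le^{-2tz_l}-\mathcal T(t)^2\tag{9}$$
has zeros of multiplicity at least two at $t=1$ and $t=2$.

Apply $\partial_t(\partial_t+2z_1)^2(\partial_t+2)$ to (9). This removes the sum and leaves a function without real zeros. By Rolle's theorem, (9) has at most four real zeros, counted with multiplicity. It is positive for large $t$. Hence
$$q_\infty(t)=\mathcal T(t)^{-2}\sum_l\nu_le^{-2tz_l}\ge1,$$
with equality only at $t=1,2$, and $q_\infty''>0$ at these points.

*Step 3: two minimizers.* Let $j_0=1$, $j_1=\lfloor nz_1\rfloor$ and $j_2=n-1$. For $|u|\le u_0\le\nu_0/2$, define $\theta$ by
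$$x_0=1,\qquad x_{j_l}=\big((\nu_l+u1_{l=0})/\Gamma_{j_lj_l}\big)^{1/2},$$
with all other $x_j=0$. This $\theta$ is positive, nonincreasing and nonconstant.

By (8), $\Gamma_{j_lj_{l'}}\to0$ for $l\ne l'$. So (2) and (3) give
$$n^2q(e^{-t/n},\theta)\to q_\infty(t)+u\mathcal T(t)^{-2}$$
in $C^2[0,t_*]$ for each $t_*$, uniformly in $u$.

For $t\ge t_*$ and $\alpha=e^{-t/n}$, the last two entries of $R_\alpha\theta$ are $\alpha x_1$ and $1-\alpha-\alpha x_1$. Thus $\|R_\alpha\theta\|\ge C^{-1}$. Also ${\rm Tr}(MR_\alpha)\le C/(1-\alpha)$. Hence $n^2q\ge t_*^2/C$ for large $n$, and we fix $t_*>3$ so that this exceeds $2$.

Now take $u_0$ small and then $n$ large. On each of two fixed small intervals around $t=1$ and $t=2$, $q$ has a unique minimizer, with positive second derivative. Outside these intervals, $q$ exceeds both minimal values. The difference of the two minimal values of $n^2q$ is continuous in $u$ and converges to
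$$u\big(\mathcal T(1)^{-2}-\mathcal T(2)^{-2}\big)+O(u^2).$$
It has opposite signs at $u=\pm u_0$, so it vanishes for some $u$. Let $\theta_0$ be the resulting system. It has exactly two minimizers, both of order two, at $\alpha_i=e^{-t_i/n}$ with $t_2-t_1\ge1/2$.

*Step 4: the sign of $J$.* Write $P_i^{-1}=\beta_iR_{\alpha_i}$. Here $\beta_i={\rm Tr}(MR_{\alpha_i})/(\theta_0^\top R_{\alpha_i}MR_{\alpha_i}\theta_0)$ lies between $n/C$ and $Cn$. With $A_i=(\beta_i/n)\,{\rm diag}(\lambda_j(\alpha_i))$,
$$\frac J{2n^3}=(A_1\Gamma A_1x-A_2\Gamma A_2x)^\top\Gamma(A_1-A_2)x .$$

Let $u_{il}=(A_i)_{j_lj_l}$, and let $h_l$ be column $j_l$ of $\Gamma$ with its entry $0$ set to zero. Then $\|h_l\|\ge C^{-1}$, and (8) gives $\|(\Xi-(j_l/n)I)h_l\|\to0$. In particular, $h_l^\top h_{l'}\to0$ for $l\ne l'$.

Entry $0$ of $A_i$ is $O(1/n)$, and the other diagonal entries are a uniformly Lipschitz function of $j/n$. So $A_i$ maps column $j_l$ of $\Gamma$ to $u_{il}h_l+o(1)$. Therefore
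$$\frac J{2n^3}=\sum_{l=0}^2x_{j_l}^2\|h_l\|^2(u_{1l}-u_{2l})^2(u_{1l}+u_{2l})+o(1).$$
All $u_{il}$ lie between $C^{-1}$ and $C$, and $u_{12}/u_{22}=(u_{10}/u_{20})\,e^{(t_2-t_1)(n-2)/n}$. So the terms $l=0$ and $l=2$ cannot both be small. Hence $J>0$ for large $n$. ∎

### A.6 Proof of Proposition 3

By uniform convergence of $\mathcal F_{\rm S}$, the distance from $\widehat\eta_{\rm S}$ to $\eta^*$ tends to zero in probability. So we may work near one minimizer, of order $2k'\le2k$.

There $\partial_c^2W>0$, so the implicit function theorem expresses the minimizing $c$ as a smooth function of $(\alpha,\xi_N)$. Let $f(\alpha,\xi_N)$ be the resulting criterion. By (2), $f(\alpha,(\theta-\theta_0,0,0))=-1/q(\alpha,\theta)$. For some $\kappa>0$, the first order condition reads
$$0=(\kappa+o_p(1))(\widehat\alpha_{\rm S}-\alpha^*)^{2k'-1}+\big\langle\nabla_\xi\partial_\alpha f(\alpha^*,0)+o_p(1),\,\xi_N\big\rangle .$$
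Since $\xi_N=O_p(\mu_N)$, this proves (a).

In (b), $\sqrt N\xi_N$ converges in law to $(Z,0,0)$ with $Z\sim\mathcal N(0,\Psi)$. The $\theta$-component of $\nabla_\xi\partial_\alpha f(\alpha^*,0)$ is $q^{-2}\nabla_\theta\partial_\alpha q\ne0$. This gives (4). ∎

### A.7 Proof of Theorem 4

All constants in this proof are absolute. Since $M=\sigma^4I$, $q$ is a constant multiple of $Q/T^2$, where, with $x_n=0$,
$$Q(\alpha)=\sum_{j=0}^{n-1}(\lambda_jx_j-\lambda_{j+1}x_{j+1})^2,\qquad T(\alpha)=1+\alpha+2\sum_{j=2}^{n-1}\alpha^j .$$
Put $L=2n-2$ and $G=Q-T^2$. Let $Q_m$, $\tau_m$ and $G_m$ be the coefficients of $Q$, $T^2$ and $G$. Then
$$\Delta_m\le\tau_m\le4\Delta_m,\qquad\Delta_m=1+\min(m,L-m).\tag{10}$$

**Part (a).** Let $\alpha_0\in(0,1)$ correspond to a minimizer of order $K$. Rescale $\theta_0$ so that $G(\alpha_0)=0$. Then $G$ has a zero of multiplicity $K$ at $\alpha_0$.

*Step 1: the low coefficients are not all small.* We have
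$$Q_0=x_0^2,\quad Q_1=-2x_0(x_0+x_1),\quad Q_3=-2x_1x_2,\quad Q_4=2x_2^2 .$$
Hence $(Q_1+2Q_0)^2Q_4=2Q_0Q_3^2$. The values $(\tau_0,\tau_1,\tau_3,\tau_4)=(1,2,8,12)$ violate this identity, because $192\ne128$. Consequently,
$$\max_{m\le4}|G_m|\ge C^{-1}.\tag{11}$$
In particular, $q$ is a nonconstant rational function, the minimizers are finite in number, and $K\le L$.

*Step 2: normalization.* Suppose, for a contradiction, that $K/\sqrt n\to\infty$ along a sequence of examples. Then $L\to\infty$. Put
$$B=\max_m\frac{|G_m|\alpha_0^m}{(1+m)^4},\qquad a(z)=\frac{G(\alpha_0z)}B=\sum_ma_mz^m .$$
By (11), $\alpha_0^4\le CB$. By Lemma B1, $a\to0$ uniformly on $[1/2,1]$. These polynomials are uniformly bounded on compact subsets of the unit disc. So Vitali's theorem gives $a_m\to0$ for each fixed $m$.

*Step 3: a better coefficient bound.* For $z\in[1/2,1)$, let $y_j=x_j(\alpha_0z)^j$. Then $y_2^2=Q_4(\alpha_0z)^4/2\le CB$, and
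$$\begin{aligned}\sum_{j\ge2}(y_j-y_{j+1})^2&=\tfrac12Q_4(\alpha_0z)^4+\sum_{m\ge5}Q_m(\alpha_0z)^m\\&\le B\Big(|a(z)|+\sum_{m\le4}|a_m|\Big)+\alpha_0^4T(z)^2\le\frac{CB}{(1-z)^2}.\end{aligned}$$
The Cauchy–Schwarz inequality gives $y_j^2\le CBj/(1-z)^2$. Taking $z=1-1/j$ yields $x_j^2\alpha_0^{2j}\le CBj^3$ for $j\ge2$.

For these $j$ we have $Q_{2j}=2x_j^2$ and $Q_{2j+1}=-2x_jx_{j+1}$. Together with (10), this gives $|a_m|\le C(1+m)^3$ for $m\ge4$.

By the definition of $B$, some $m$ has $|a_m|=(1+m)^4$. That index is therefore bounded, which contradicts Step 2. So $K\le\kappa_2\sqrt n$, and the rate follows from Proposition 3(a).

**Part (b).** Let $\mathcal L=\{6,10,14,\dots\}\cap[0,L]$. Given $\nu_m\ge0$ for $m\in\mathcal L$, choose
$$x_0=-x_1=\pm3,\qquad x_{m/2}=\sqrt{\nu_m/2}\quad(m\in\mathcal L),$$
with all other $x_j=0$. For either sign,
$$G(\alpha)=G_\nu(\alpha):=\sum_{m\in\mathcal L}\nu_m\alpha^m-\sum_{m=0}^L\omega_m\alpha^m,\qquad\omega_m=\tau_m-9\cdot1_{m\in\{0,2\}}.\tag{12}$$
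We seek $\nu$ such that $G_\nu\ge0$ on $[0,1]$, with a single zero, which is interior and has multiplicity $2k$. Choose $\kappa_1$ so that Lemma B2 applies with $d=2k$.

*Step 1: matching moments.* Consider the equations
$$\sum_{m\in\mathcal L}\nu_mm^i=\sum_{m=0}^L\omega_mm^i,\qquad0\le i<2k.\tag{13}$$
By Lemma B2 with $\varphi=1$, we have $\sum\omega_m\rho(m)>0$ for every nonzero polynomial $\rho$ of degree less than $2k$ that is nonnegative on $\mathcal L$. By separation, the right side of (13) lies in the interior of the cone generated by the vectors $(m^i)_{i<2k}$, $m\in\mathcal L$. So (13) has a strictly positive solution $\nu^\circ$.

*Step 2: an extremal solution.* Maximize $\sum\nu_mm^{2k}$ over $\nu\ge0$ subject to (13). This linear program is feasible and bounded, and its constraint matrix has full row rank. It therefore has an optimal basis $z_1<\dots<z_{2k}$ in $\mathcal L$, supporting an optimal $\nu^*$.

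Dual feasibility says that the polynomial of degree less than $2k$ interpolating $m^{2k}$ at the $z_i$ is at least $m^{2k}$ on $\mathcal L$. That is,
$$\rho(m):=-\prod_{i=1}^{2k}(m-z_i)\ge0\quad\text{on }\mathcal L .$$
In particular $z_1=6$, since otherwise $\rho(6)<0$.

*Step 3: global positivity.* Let $\alpha=e^{-t}$ and $f(m)=e^{-tm}$. By the Hermite–Genocchi formula, the divided difference $f[z_1,\dots,z_{2k},m]$ equals $t^{2k}\varphi_t(m)$, where
$$\varphi_t(m)=\int\exp\Big(-t\Big(s_0m+\sum_is_iz_i\Big)\Big)ds$$
and the integral is over the standard simplex. Interpolating $f$ at the $z_i$ and using (13), we obtain
$$G_{\nu^*}(e^{-t})=t^{2k}\sum_m\omega_m\varphi_t(m)\rho(m).\tag{14}$$

For $0\le t\le\log2$, $\varphi_t$ is positive and nonincreasing, and $\varphi_t(m)\le2\varphi_t(m+1)$. Furthermore,
$$(m-6)f[z_1,\dots,z_{2k},m]=f[z_2,\dots,z_{2k},m]-f[z_1,\dots,z_{2k}].$$
The derivative of this expression in $m$ is $f[z_2,\dots,z_{2k},m,m]\ge0$. So $(m-6)\varphi_t(m)$ is nondecreasing for $t>0$, and trivially so for $t=0$.

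Lemma B2 now shows that the sum in (14) is positive for $0\le t\le\log2$. For $\alpha\le1/2$ we have directly $G_{\nu^*}\ge9-T(1/2)^2>0$. Hence $G_{\nu^*}=(1-\alpha)^{2k}h^*(\alpha)$, where the polynomial $h^*$ is positive on $[0,1]$.

*Step 4: moving the zero inside.* By (13), $G_{\nu^\circ}$ is also divisible by $(1-\alpha)^{2k}$. So for small $\epsilon>0$, the strictly positive vector $\nu=(1-\epsilon)\nu^*+\epsilon\nu^\circ$ has the same factorization, again with a positive second factor.

For $\alpha_0<1$ close to $1$, adjust $2k$ entries of $\nu$ so that
$$\sum\nu_mm^i\alpha_0^m=\sum\omega_mm^i\alpha_0^m,\qquad0\le i<2k .$$
At $\alpha_0=1$ this is a nonsingular Vandermonde system, so the adjustment tends to zero as $\alpha_0\to1$. For $\alpha_0$ close enough to $1$ we thus have $\nu>0$ and $G_\nu=(\alpha-\alpha_0)^{2k}h(\alpha)$ with $h>0$ on $[0,1]$. So $\alpha_0$ is the unique minimizer of $q$, and it has order $2k$.

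*Step 5: the choice of sign.* The two systems that give (12) differ by $6e_n$. The map $\theta\mapsto\partial_\alpha q(\alpha_0,\theta)$ is a quadratic form. Its value at $e_n$ is a positive multiple of the derivative of $(1+\alpha^2)/T^2$. This derivative is negative, because $T-1\le\alpha T'$ and $T'\ge1$ give $\alpha T<(1+\alpha^2)T'$.

The gradient of the form therefore cannot vanish at both systems. Let $\theta_0$ be one at which it does not. Its last entry is nonzero and it is not constant, so Propositions 2 and 3(b) complete the proof. ∎

## Appendix B

### B.1 Polynomials with a Zero of High Multiplicity

**Lemma B1.** Let $L\ge64$, and let $a(z)=\sum_{m=0}^La_mz^m$ satisfy $|a_m|\le(1+m)^4$. If $a$ has a zero of multiplicity $K>2\sqrt L$ at $1$, then
$$\max_{[1/2,1]}|a|\le C\,(K/\sqrt L-2)^{-10},$$
with an absolute constant $C$.

**Proof.** Put $r=L^{-1/2}$. For ${\rm Re}\,\zeta\ge0$, let
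$$w=\zeta-\frac{2r^2}{\zeta+r},\qquad z=\frac1{1+w}.$$
Since ${\rm Re}\,w\ge-2r$, the function $a(z(\zeta))$ is bounded and analytic. It has a zero of multiplicity $K$ at $\zeta=r$.

On $\zeta=iy$, set $u=r^3/(y^2+r^2)\le1/8$. Then ${\rm Re}\,w=-2u$ and $|{\rm Im}\,w|\ge|y|$, so
$$|z|^{-2}\ge1+y^2-4u\ge(1+y^2)e^{-8u}.$$
Let $s=(1+y^2)^{-1/2}$. We have $Lu={\rm Re}\,(\zeta+r)^{-1}$ and $1-s\ge y^2/(2+2y^2)$. Hence
$$|a(z)|\le\frac{24\,e^{4Lu}}{(1-s)^5}\le768\,\Big|\frac{1+\zeta}\zeta\Big|^{10}\,\big|e^{4/(\zeta+r)}\big| .$$

Apply the maximum principle in the right half-plane to the bounded analytic function
$$a(z(\zeta))\Big(\frac\zeta{1+\zeta}\Big)^{10}e^{-4/(\zeta+r)}\Big(\frac{\zeta+r}{\zeta-r}\Big)^K .$$
For $r\le\zeta\le2$ it gives
$$|a(z(\zeta))|\le768\Big(\frac3\zeta\Big)^{10}e^{-(2Kr-4)/(\zeta+r)}\le768\Big(\frac3\zeta\Big)^{10}e^{-(Kr-2)/\zeta}\le\frac C{(Kr-2)^{10}} .$$
The image of $[r,2]$ under $z(\cdot)$ contains $[1/2,1]$. ∎

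### B.2 Positivity on a Sublattice

We use the $L^1$ Markov inequality of Hille, Szegő and Tamarkin (1937). For a polynomial $\rho$ of degree at most $d$ and an interval $I$, it states that $\int_I|\rho'|\le Cd^2|I|^{-1}\int_I|\rho|$, with $C$ absolute.

**Lemma B2.** Let $\mathcal L$ and $\omega_m$ be as in (12). There is an absolute $\kappa_0>0$ such that the following holds for $1\le d\le\kappa_0\sqrt L$. Let $\varphi$ be positive and nonincreasing on $\{0,\dots,L\}$, with $\varphi(m)\le2\varphi(m+1)$, and with $(m-6)\varphi(m)$ nondecreasing for $m\ge6$. If $\rho\not\equiv0$ has degree at most $d$ and is nonnegative on $\mathcal L$, then
$$\sum_m\omega_m\varphi(m)\rho(m)>0 .$$

**Proof.** Put $\delta=d^2/L\le\kappa_0^2$. A small $\kappa_0$ also forces $L$ to be large.

Let $I\subset[0,L]$ be an interval with integer endpoints and length at least $L/4$. Let $V_I=\int_I|\rho'|$, and let $\sum_I$ denote summation over the integers in $I$. The Markov inequality gives $V_I\le C\delta(\sum_I|\rho|+V_I)$, so $V_I\le C\delta\sum_I|\rho|$.

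Every integer of $I$ is within distance $6$ of $\mathcal L\cap I$, where $\rho\ge0$. Hence $\sum_I\rho_-\le13V_I$. Also $\max_I|\rho|\le V_I+|I|^{-1}\sum_I|\rho|$. Therefore
$$\sum\nolimits_I\rho_-\le C\delta\sum\nolimits_I|\rho|,\qquad\max_I|\rho|\le C\delta\sum\nolimits_I|\rho| .\tag{15}$$

Let $\ell=\lfloor L/4\rfloor$ and $\chi(m)=(m-6)\varphi(m)$. Define
$$\psi(m)=\begin{cases}\chi(7),&m\le7,\\ \chi(m),&7\le m\le\ell,\\ \chi(\ell),&\ell\le m\le L/2,\\ \chi(\ell)\Delta_m/\Delta_{L/2},&m\ge L/2.\end{cases}$$
The hypotheses give $\varphi(7)\le\varphi(m)\le2^7\varphi(7)$ for $m\le7$, and $\varphi(\ell)(\ell-6)/L\le\varphi(m)\le\varphi(\ell)$ for $m\ge\ell$. By (10), it follows that $C^{-1}\psi\le\tau\varphi\le C\psi$.

Every nonempty superlevel set of $\psi$ is an interval of integers containing those of $[\ell,L/2]$. Integrating the first bound in (15) over the levels gives
$$\sum\tau\varphi\rho_-\le C\delta\sum\tau\varphi|\rho| .$$
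On $I=[0,L/2]$ we have $\psi\ge\varphi(7)$. So the second bound in (15) gives
$$\varphi(0)|\rho(0)|+\varphi(2)|\rho(2)|\le C\delta\sum\tau\varphi|\rho| .$$
Since $\rho=|\rho|-2\rho_-$, we conclude that $\sum\omega\varphi\rho\ge(1-C\delta)\sum\tau\varphi|\rho|$. This is positive when $\kappa_0$ is small. ∎
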